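# The squared logarithmic cost of unbiased errors in monotone inclusions in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constant factors, how many noisy evaluations are needed to solve $0\in Ax+Bx$ in an infinite-dimensional separable Hilbert space. Here $A$ is monotone and $L$-Lipschitz, and each evaluation of $A$ carries a fresh unbiased error of variance at most $\sigma^2$, with $\sigma>0$. The operator $B$ is maximal monotone with exact resolvents, and a solution lies within distance $D$ of the starting point. If $\kappa=LD/\varepsilon$ exceeds an absolute constant, then the worst-case number of evaluations needed for residual $\varepsilon$ is of order
$$\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa .$$
The lower bound holds for all randomized methods, and already for fixed points of nonexpansive mappings. For gradients of smooth convex functions we obtain the order $\sqrt\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa$, up to a factor $(\ln\ln\kappa)^2$ in the second term.

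*Keywords:* Hilbert space, monotone inclusion, nonexpansive mapping, equilibrium problem, random error, oracle complexity.

*2020 MSC:* 47H05, 47J25, 65J15, 90C60.

## 1. Introduction and Preliminaries

Throughout, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. We write $t_+=\max\{t,0\}$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
In that case it is $1/\alpha$-Lipschitz. A mapping $T$ is a *$\beta$-strict pseudocontraction*, where $0\le\beta<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\beta\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
Equivalently, $I-T$ is $\frac{1-\beta}2$-inverse-strongly monotone. The case $\beta=0$ gives the nonexpansive mappings.

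Let $A:C\to H$ be monotone and $L$-Lipschitz. Let $B$ be maximal monotone with domain contained in $C$, and put $J_r=(I+rB)^{-1}$. We consider the problem
$$\text{find }x\in C\text{ such that }0\in Ax+Bx,\tag{1.1}$$
and measure accuracy by $\operatorname{res}(x)=\operatorname{dist}(0,Ax+Bx)$. Variational inequalities, equilibrium problems and fixed point problems are special cases. We always assume that (1.1) has a solution within distance $D$ of a given point $x_1$. For a target accuracy $\varepsilon$ we put
$$\kappa=LD/\varepsilon .$$

Bin Dehaish, Bakodah, Latif and Qin [3] studied a projection algorithm for such problems in which the forward step contains an error $e_n$, under the customary condition $\sum\|e_n\|<\infty$. When $A$ is estimated by sampling, the errors do not decay by themselves, and reducing them costs further evaluations. We ask for the least possible total cost, over all algorithms.

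An *oracle of variance $\sigma^2$* answers a call at $x\in C$ with $Ax+e$, where
$$\mathbb E[e\mid\text{past}]=0,\qquad\mathbb E[\|e\|^2\mid\text{past}]\le\sigma^2 .$$
It is *memoryless* if the conditional law of $e$ depends only on $x$. A *method with $N$ calls* is any measurable, possibly randomized, rule which chooses $N$ points adaptively and then returns a point $\hat x$. It may know $L,D,\sigma,\varepsilon$ and use $P_C$ and the resolvents of $B$ freely. It has no other access to $A$. In particular, it cannot reuse a noise sample at a second point.

For gradients of convex functions, Allen-Zhu [1] obtained a cost of $\varepsilon^{-2}$ up to logarithms by recursive regularization. Foster et al. [7] placed the noise term between
$$\sigma^2\varepsilon^{-2}\ln\kappa\qquad\text{and}\qquad\sigma^2\varepsilon^{-2}\ln^3\kappa .$$
Their lower bound comes from noisy binary search on a line, and it is the strongest earlier one that we know. Chen and Luo [6] carried the cubic upper bound over to convex-concave minimax problems. Shehu [14] recorded the resulting rate for nonexpansive mappings, up to logarithms. Yoon and Loizou [18] obtained near-optimal bounds by dual anchoring with an optimized batch schedule, in a model where a sampled operator can be evaluated repeatedly; see also [9, 10].

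We prove that the correct power of the logarithm is two. If $H$ is infinite-dimensional, $\sigma>0$ and $\kappa$ exceeds an absolute constant, then the cost of (1.1) is of order $\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa$. The power is also two for convex gradients, although there our bounds leave a factor $(\ln\ln\kappa)^2$ undecided. These results concern residuals rather than convergence of the iterates, and they do not cover the asymptotic classes of mappings in [3].

The main contribution is the lower bound. We place about $\ln\kappa$ subproblems at different length scales. Their squared residuals add up, but they are coupled so that they cannot be explored in parallel.

Several ingredients are known. The single subproblems are variants of the shift example (see [13]) and of the maximum function of [12]. Chains with randomly revealed coordinates, and their random embeddings, come from [2, 5]. Separated scales were used to connect triangular and monotone mappings in [4]. Our algorithm combines Tseng's step [16] with a moving anchor of the kind used in [1, 6, 17, 18], and its analysis uses the auxiliary sequence technique of [11].

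We begin with two standard lemmas.

**Lemma 1.1.** *The operator $M=A+B$ is maximal monotone.*

*Proof.* Let $0<t<1/L$ and $a\in H$. The mapping $u\mapsto J_t(a-tAu)$ is a contraction of $C$, and its fixed point satisfies $a\in u+tMu$. Minty's theorem applies. □

The next estimate is due, up to constants, to Lan [8].

**Lemma 1.2.** *Let $F:H\to\mathbb R$ be convex, with a $2$-Lipschitz gradient and a minimizer $y^*$. Let $0<\lambda\le1/4$. Starting from $w_0$, one can compute with $n$ calls to an oracle of variance $\sigma^2$ for $\nabla F$ a point $w_n$ such that*
$$\mathbb EF(w_n)-F(y^*)\le\frac{\|w_0-y^*\|^2}{\lambda n^2}+\lambda\sigma^2n .$$

*Proof.* Assume $F(y^*)=0$. Put $z_0=w_0$ and $\Lambda_t=\lambda t(t+1)/2$. At step $t$, call the oracle at $x=(\Lambda_{t-1}w_{t-1}+\lambda tz_{t-1})/\Lambda_t$. With its answer $\hat g$, set
$$z_t=z_{t-1}-\lambda t\hat g,\qquad w_t=x-(\lambda^2t^2/\Lambda_t)\hat g .$$
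Write $g=\nabla F(x)$, and let $\mathbb E_t$ denote expectation given the past. Convexity, smoothness and $\lambda^2t^2/\Lambda_t\le1/2$ give
$$\begin{aligned}
\Lambda_tF(x)&\le\Lambda_{t-1}F(w_{t-1})+\lambda t\langle g,z_{t-1}-y^*\rangle,\\
\Lambda_t\mathbb E_tF(w_t)&\le\Lambda_tF(x)+\tfrac12\lambda^2t^2(\sigma^2-\|g\|^2),\\
\tfrac12\mathbb E_t\|z_t-y^*\|^2&\le\tfrac12\|z_{t-1}-y^*\|^2-\lambda t\langle g,z_{t-1}-y^*\rangle+\tfrac12\lambda^2t^2(\sigma^2+\|g\|^2).
\end{aligned}$$
Add these inequalities, take expectations, sum over $t\le n$ and divide by $\Lambda_n$. □

We now construct the operators for the lower bound. Give $\mathbb R^{q\times m}$ the Euclidean norm, and denote the rows of a matrix $u$ by $u_1,\dots,u_q$. Let $n_k(u)$ be the position of the last nonzero entry of $u_k$, with $n_k(u)=0$ if $u_k=0$.

**Definition 1.3.** A $1$-inverse-strongly monotone mapping $G$ on $\mathbb R^{q\times m}$ is a *coupled chain* if the following hold for every $u$, with $g=G(u)$ and $n_k=n_k(u)$:

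(C1) $g_{k,i}=0$ whenever $i>n_k+1$;

(C2) $\sum_{k:\,n_k<m}|g_{k,n_k+1}|\le1$;

(C3) $\sqrt m\,\|g_k\|\ge1-\sum_{j<k}\|g_j\|$ whenever $n_k<m$.

Thus each row shows at most one new coordinate, and all new coordinates share one unit of mass. If $m\ge q^2$, then
$$\sum_kn_k(u)\le\frac{qm}2\quad\Longrightarrow\quad\|G(u)\|\ge\eta:=\sqrt{\frac q{8m}} .\tag{1.2}$$
Indeed, if $\sum_k\|g_k\|\ge1/2$, then $\|g\|^2\ge1/(4q)\ge\eta^2$. Otherwise (C3) gives $\|g_k\|^2\ge1/(4m)$ for every row with $n_k<m$, and there are at least $q/2$ such rows.

**Lemma 1.4.** *For all $q,m\ge1$ there is a coupled chain with a zero $p$ such that $\|p\|\le9^q\sqrt m$.*

*Proof.* For $z\in\mathbb R^m$ and $\chi\ge0$, let $S(z,\chi)\in\mathbb R^m$ list the $m$ largest of the numbers
$$\chi,\ (z_1)_+,\ \dots,\ (z_m)_+$$
in decreasing order. Sorting is nonexpansive by the rearrangement inequality, so
$$\|S(z,\chi)-S(z',\chi')\|^2\le\|z-z'\|^2+|\chi-\chi'|^2.\tag{1.3}$$
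Put $\lambda_k=3\cdot9^{q-k}$ and define $g=G(u)$ row by row:
$$z_k=\frac{u_k}{\lambda_k},\qquad\chi_k=\Big(1-\sum_{j<k}\|g_j\|\Big)_+,\qquad g_k=z_k-S(z_k,\chi_k).$$

First we prove inverse-strong monotonicity. Take two points $u,u'$ and put $\delta_k=\|g_k-g_k'\|$. By (1.3),
$$2\langle g_k-g_k',z_k-z_k'\rangle\ge\delta_k^2-|\chi_k-\chi_k'|^2 .$$
The Cauchy–Schwarz inequality gives
$$|\chi_k-\chi_k'|^2\le\Big(\sum_{j<k}\delta_j\Big)^2\le\frac12\sum_{j<k}3^{k-j}\delta_j^2 .$$
Since $\lambda_k=9^{j-k}\lambda_j$, it follows that $\sum_k\lambda_k|\chi_k-\chi_k'|^2\le\frac14\sum_j\lambda_j\delta_j^2$. Hence
$$\langle g-g',u-u'\rangle\ge\frac38\sum_k\lambda_k\delta_k^2\ge\|g-g'\|^2 .$$

Next, suppose that $n=n_k(u)<m$. At most $n+1$ of the numbers sorted in row $k$ are nonzero, which gives (C1). At most $n$ of them exceed $\chi_k$. Defining $\chi_{q+1}$ by the same formula, we obtain
$$|g_{k,n+1}|\le\min\{\chi_k,\|g_k\|\}=\chi_k-\chi_{k+1}.$$
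Summation gives (C2). The number discarded by $S$ is zero, so
$$-\sum_ig_{k,i}=\chi_k+\sum_i(z_{k,i})_+-\sum_iz_{k,i}\ge\chi_k .$$
This gives (C3).

Finally, let $p_k=\lambda_k(1,\dots,1)$. At $u=p$, induction gives $\chi_k=1$ and $g_k=0$ for all $k$. Also $\|p\|^2=m\sum_k\lambda_k^2\le81^qm$. □

With a wider separation of scales, the chain can be made a gradient.

**Lemma 1.5.** *For all $q,m\ge1$ there is a coupled chain of the form $G=\nabla\varphi$, where*
$$\varphi(u)=\max_{g\in Q}\{\langle g,u\rangle-\psi(g)\},\qquad Q=[0,2]^{q\times m},$$
*$\psi$ is Lipschitz on $Q$, and the maximum is attained at $G(u)$. Moreover, $\varphi\ge0$ and $\varphi(p)=0$ for some $p$ with $\|p\|\le4(m+2)^q\sqrt m$.*

*Proof.* Put $\lambda_k=3(m+2)^{q-k}$ and $w_{k,i}=(m+1-i)\lambda_k$. Define
$$t_k(g)=\sum_ig_{k,i}+\sum_{j<k}\|g_j\|,\qquad\psi(g)=\frac12\|g\|^2-\langle g,w\rangle+\sum_k(m+1)\lambda_k\,(t_k(g)-1)_+ .$$
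We call the terms of the last sum penalties. The function $\psi$ is $1$-strongly convex. Hence the maximizer $G(u)$ is unique, equals $\nabla\varphi(u)$, and is $1$-inverse-strongly monotone in $u$. Taking $g=0$ shows that $\varphi\ge0$. The point $p=-w$ has $\varphi(p)=0$ and satisfies the norm bound.

Let $g=G(u)$, and fix a row with $n=n_k(u)<m$. For $i>n$, the linear part $\langle g,u+w\rangle$ of the objective has coefficient $w_{k,i}$ at $g_{k,i}$. We perturb $g$ by a small $s>0$, using two observations.

* Lowering a positive entry increases neither $\frac12\|g\|^2$ nor any penalty.
* Raising by $s$ an entry of row $k$ which is at most $1$ increases the sum of $\frac12\|g\|^2$ and the penalties of the later rows by at most
$$2s+s\sum_{l>k}(m+1)\lambda_l=s(\lambda_k-1).\tag{1.4}$$

Suppose that $g_{k,i}>0$ for some $i>n$. Then $t_k(g)\le1$. Otherwise, lowering $g_{k,i}$ by $s$ would lose at most $sm\lambda_k$ in the linear part and save $s(m+1)\lambda_k$ in the $k$th penalty. Applying this to the last row which contributes to the sum in (C2) proves (C2).

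Suppose that $g_{k,i}>0$ for some $i>n+1$. Then $g_{k,n+1}\le t_k(g)\le1$. Move mass $s$ from position $i$ to position $n+1$. This leaves $t_k$ unchanged and gains at least $s\lambda_k$ in the linear part. By (1.4), the objective increases, which is impossible. This proves (C1).

Finally, if $t_k(g)<1$, then raising $g_{k,m}$ by $s$ gains $s\lambda_k$ and leaves the $k$th penalty zero. This is again impossible by (1.4). Thus $t_k(g)\ge1$, which gives (C3). □

## 2. Main results

The letters $c,c_1,\kappa_0$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive absolute constants. We write $\mathcal A_j(x)$ for the average of $j$ new oracle calls at $x$.

**Theorem 2.1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, with an oracle of variance $\sigma^2$. Let $B$ be maximal monotone with domain in $C$, and assume that (1.1) has a solution $p$ with $\|x_1-p\|\le D$. For integers $K,b\ge1$, put*
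$$r=\frac1{2L},\qquad s_n=K+9-n,\qquad\mu_n=\frac4{s_n},\qquad b_n=\Big\lceil\frac b{s_n}\Big\rceil .$$
*Starting with $a_1=x_1$, compute for $n=1,\dots,K$*
$$\begin{cases}
h_n=\mathcal A_{b_n}(P_Cx_n),\\[2pt]
y_n=J_{r/(1+\mu_n)}\Big(\dfrac{x_n+\mu_na_n-rh_n}{1+\mu_n}\Big),\\[6pt]
x_{n+1}=y_n-r\big(\mathcal A_{b_n}(y_n)-h_n\big),\\[2pt]
a_{n+1}=(1-s_n^{-1})a_n+s_n^{-1}y_n,
\end{cases}$$
*and return $\hat x=J_r\big(x_{K+1}-r\mathcal A_b(P_Cx_{K+1})\big)$. This takes at most $2K+4b\ln(K+1)$ calls, and*
$$\mathbb E\operatorname{res}(\hat x)^2\le c_1\Big(\frac{L^2D^2}{K^2}+\frac{\sigma^2\ln(K+1)}b\Big).\tag{2.1}$$
*In particular, for $\kappa\ge2$, one obtains $\mathbb E\operatorname{res}(\hat x)^2\le\varepsilon^2$ with $O(\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa)$ calls.*

*Proof.* The number of calls is $b+2\sum b_n\le2K+4b\ln(K+1)$. After dividing $A$, $B$ and the errors by $2L$, we may assume that $L=1/2$ and $r=1$.

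Let $\xi_n'$ and $\xi_n$ be the errors in $h_n$ and $\mathcal A_{b_n}(y_n)$. They are conditionally centered, with second moments at most $\sigma^2/b_n$. All iterates are square integrable. Since $y_n\in C$, the algorithm gives
$$x_n-x_{n+1}+\mu_n(a_n-y_n)-\xi_n\in My_n,\tag{2.2}$$
$$\|x_{n+1}-y_n\|^2\le\tfrac12\|x_n-y_n\|^2+2\|\xi_n-\xi_n'\|^2.\tag{2.3}$$

Let $(u,v)$ be any point of the graph of $M$. Put
$$W_n=\mu_n(a_n-u)-v,\qquad\nu_n=\mu_{n+1}-\mu_n=\frac4{s_n(s_n-1)} .$$
Then $W_{n+1}=W_n+\nu_n(y_n-u)$, so
$$\|W_{n+1}\|^2-\|W_n\|^2\ge2\nu_n\langle W_n,y_n-u\rangle.\tag{2.4}$$
From (2.2), the monotonicity of $M$ and (2.3), we obtain
$$\begin{aligned}
2\langle W_n,y_n-u\rangle&\ge2\langle x_{n+1}-x_n+\xi_n,y_n-u\rangle+2\mu_n\|y_n-u\|^2\\
&\ge\|x_{n+1}-u\|^2-\|x_n-u\|^2+\tfrac12\|x_n-y_n\|^2+2\mu_n\|y_n-u\|^2\\
&\quad+2\langle\xi_n,y_n-u\rangle-2\|\xi_n-\xi_n'\|^2 .
\end{aligned}\tag{2.5}$$
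Since $\mu_n\le1/2$,
$$\tfrac12\|x_n-y_n\|^2+\mu_n\|y_n-u\|^2\ge\tfrac12\mu_n\|x_n-u\|^2.\tag{2.6}$$

We shall choose $u$ at the end of the run, so we must separate it from the noise. Define
$$z_1=x_1,\qquad\bar z_n=(1-\mu_n)z_n+\mu_ny_n,\qquad z_{n+1}=\bar z_n+\xi_n .$$
Convexity of the squared norm gives
$$2\langle\xi_n,\bar z_n-u\rangle\ge\|z_{n+1}-u\|^2-(1-\mu_n)\|z_n-u\|^2-\mu_n\|y_n-u\|^2-\|\xi_n\|^2.\tag{2.7}$$
Put
$$V_n=\|x_n-u\|^2+\|z_n-u\|^2,\qquad\omega_n=2\|\xi_n-\xi_n'\|^2+\|\xi_n\|^2-2\langle\xi_n,y_n-\bar z_n\rangle .$$
The variable $\omega_n$ does not involve $(u,v)$, and $\mathbb E\omega_n\le5\sigma^2/b_n$. Combining (2.4)–(2.7) yields
$$\|W_{n+1}\|^2-\|W_n\|^2\ge\nu_n\big(V_{n+1}-(1-\tfrac12\mu_n)V_n-\omega_n\big).$$

For $n\ge2$ we have $\nu_n(1-\mu_n/2)\le\nu_{n-1}$, because $(s_n-2)(s_n+1)\le s_n(s_n-1)$. Also $2\nu_1\le\mu_1^2$ and $\nu_K=1/18$. Summing, and writing $\Sigma=\sum_{n\le K}\nu_n\omega_n$, we find that
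$$\|W_1\|^2+\tfrac1{18}\|x_{K+1}-u\|^2\le\|W_{K+1}\|^2+\mu_1^2\|x_1-u\|^2+\Sigma.\tag{2.8}$$
Here
$$\mathbb E\Sigma\le\frac{20\sigma^2}b\sum_{n\le K}\frac1{s_n-1}\le\frac{20\sigma^2\ln(K+1)}b.\tag{2.9}$$

For each outcome, (2.8) holds at all points of the graph. By Lemma 1.1 we may therefore take
$$u=(I+2M)^{-1}a_{K+1},\qquad v=\tfrac12(a_{K+1}-u).$$
Then $W_{K+1}=0$. Monotonicity gives $\langle v,x_1-u\rangle\le\langle v,x_1-p\rangle\le D\|v\|$. Expanding $\|W_1\|^2$ in (2.8), we conclude that
$$\tfrac12\|v\|^2+\tfrac1{18}\|x_{K+1}-u\|^2\le2\mu_1^2D^2+\Sigma.\tag{2.10}$$

Finally, let $x=x_{K+1}$ and let $\xi$ be the error in the last batch, so that $\mathbb E\|\xi\|^2\le\sigma^2/b$. We have
$$x-\hat x+A\hat x-AP_Cx-\xi\in M\hat x,\qquad u=J_1(u+v-Au).$$
These relations give
$$\operatorname{res}(\hat x)\le\tfrac32\|x-\hat x\|+\|\xi\|,\qquad\|\hat x-u\|\le\tfrac32\|x-u\|+\|v\|+\|\xi\| .$$
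Thus $\operatorname{res}(\hat x)\le4(\|x-u\|+\|v\|+\|\xi\|)$, and (2.1) follows from (2.9) and (2.10). For the last assertion, take $K=\lceil\sqrt{2c_1}\,\kappa\rceil$ and $b=1+\lfloor2c_1\sigma^2\varepsilon^{-2}\ln(K+1)\rfloor$. □

The next theorem shows that this number of calls cannot be reduced by more than a constant factor.

**Theorem 2.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $H$ be infinite-dimensional, $C=H$ and $B=0$. Let $L,D,\sigma,\varepsilon>0$ satisfy $\kappa\ge\kappa_0$. Consider any method with $N$ calls, and assume one of the conditions*

(a) $N\le c\big(\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa\big)$;

(b) $N\le c\big(\sqrt\kappa+\sigma^2\varepsilon^{-2}(\ln\kappa/\ln\ln\kappa)^2\big)$.

*Then there are a mapping $A:H\to H$ with a zero within distance $D$ of $x_1$ and a memoryless oracle of variance $\sigma^2$ for which*
$$\mathbb P(\|A\hat x\|>\varepsilon)\ge3/4 .$$
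*In case (a), $A$ is $1/L$-inverse-strongly monotone. In case (b), $A$ is the $L$-Lipschitz gradient of a convex function.*

*Proof.* Assume $x_1=0$. Let $m\ge q^2$. Take $G$ and $p$ from Lemma 1.4 in case (a), and from Lemma 1.5 in case (b). Let $\eta$ be as in (1.2). We first prove an unscaled statement.

*Claim.* Let $0<\theta\le1$, $\gamma>0$ and $N\le qm/(16\theta)$. For every method with $N$ calls there are a mapping $A$ with a zero of norm at most $2\|p\|$ and a memoryless oracle such that
$$\mathbb P(\|A\hat x\|>\eta/2)\ge3/4 .$$
The variance is at most $1/\theta+\gamma$, and at most $\gamma$ if $q=\theta=1$. The mapping $A$ is $1$-inverse-strongly monotone in case (a), and a $2$-Lipschitz convex gradient in case (b).

Fix $0<\zeta\le\eta/5$ with $64(N+1)\zeta^2\le\gamma$.

*Step 1. Extension to $H$.* For each linear isometry $U:\mathbb R^{q\times m}\to H$ we construct a mapping of the required type in the form
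$$A_Ux=Y(x)+UG(U^*\Pi x)+Z_U(x).\tag{2.11}$$
Here $Y$, $\Pi$ and a radius $R$ are independent of $U$, and
$$\|\Pi x\|\le R,\qquad\|Z_U(x)\|\le\zeta .$$
The construction will also ensure that
$$\|G(U^*\Pi x)\|\ge\tfrac45\eta\quad\Longrightarrow\quad\|A_Ux\|>\tfrac12\eta.\tag{2.12}$$

In case (a), let $\Pi$ be the projection onto the ball of radius $R=2\|p\|$ about the origin. Put $Y=(I-\Pi)/2$ and $Z_U=0$. Then
$$I-2A_U=(I-2UGU^*)\Pi$$
is nonexpansive, so $A_U$ is $1$-inverse-strongly monotone. It vanishes at $Up$.

Inside the ball, (2.12) is clear. For $x$ outside it, put $y=\Pi x$ and $g=UG(U^*y)$. Monotonicity gives
$$\langle g,y\rangle\ge\langle g,Up\rangle\ge-\tfrac12\|g\|\|y\|.$$
Since $Y(x)$ is a positive multiple of $y$, we obtain $\|A_Ux\|^2\ge\frac34\|g\|^2$. This proves (2.12).

In case (b), let $R\ge2\|p\|$ and put
$$\Gamma=\max_Q|\psi|,\qquad\rho(x)=\sqrt{1+\|x\|^2/R^2},\qquad\Pi x=x/\rho(x).$$
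The mapping $\Pi$ is nonexpansive, and $\nabla\rho=\Pi/R^2$. The function
$$f(x)=\rho(x)\big(\varphi(U^*\Pi x)+\Gamma\big)=\max_{g\in Q}\big\{\langle Ug,x\rangle+(\Gamma-\psi(g))\rho(x)\big\}$$
is differentiable by the first expression and convex by the second. Its gradient has the form (2.11), with $Y=0$ and
$$Z_U(x)=\big(\Gamma-\psi(G(U^*\Pi x))\big)\,\Pi x/R^2 .$$
The norm of $Z_U$ is at most $2\Gamma/R$, and its Lipschitz constant is at most $\operatorname{Lip}(\psi|_Q)/R+2\Gamma/R^2$. Choose $R$ so large that these numbers are at most $\zeta$ and $1$, respectively. Then $A_U=\nabla f$ is $2$-Lipschitz and satisfies (2.12).

There is a point $x^*$ with $\Pi x^*=Up$ and $\|x^*\|\le2\|p\|$. Since $f(x^*)=\Gamma\rho(x^*)$ and $f\ge\Gamma\rho$, the function $f$ has a minimizer of norm at most $2\|p\|$.

*Step 2. The oracle.* For $u\in\mathbb R^{q\times m}$, call the positions $(k,n_k(u)+1)$ with $n_k(u)<m$ the *frontier*. Let $h_k$ be the entries of $G(u)$ at these positions, and put $h=\sum|h_k|$. By (C2), $h\le1$.

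Define a random matrix $\hat G(u)$ as follows. First replace all frontier entries of $G(u)$ by zero. If $h>0$, then with probability $\theta$ select one row according to the probabilities $|h_k|/h$, and give its frontier entry the value $\operatorname{sgn}(h_k)h/\theta$. Then
$$\mathbb E\hat G(u)=G(u),\qquad\mathbb E\|\hat G(u)-G(u)\|^2=\frac{h^2}\theta-\sum_kh_k^2\le\frac1\theta .$$
This variance is zero if $q=\theta=1$.

Put $\tau=\zeta/\sqrt{qm}$. Given $x$, let $\bar u$ be obtained from $U^*\Pi x$ by setting to zero every entry of absolute value at most $\tau$. Since $G$ is $1$-Lipschitz,
$$A_Ux=Y(x)+UG(\bar u)+Z',\qquad\|Z'\|\le2\zeta .$$
The oracle returns $Y(x)+U\hat G(\bar u)$. Independently, with probability $1/(16(N+1))$, it adds the correction $16(N+1)Z'$. This oracle is memoryless and unbiased. The correction contributes at most $\gamma$ to the variance.

*Step 3. Hiding the coordinates.* Choose an integer $d\ge16(N+1)R^2/\tau^2$ and orthonormal vectors $e_{k,i,j}\in H$, where $k\le q$, $i\le m$ and $j\le d$. Choose labels $j(k,i)$ independently and uniformly from $\{1,\dots,d\}$. Let $U$ send the $(k,i)$ unit matrix to $e_{k,i,j(k,i)}$.

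We compare the real run with a simulation which uses the same labels and random choices. The simulation keeps an initial segment of *exposed* positions in each row, empty at the start. At a point $x$, it forms the matrix $\tilde u$ which agrees with $\bar u$ at exposed positions and is zero elsewhere. It answers $Y(x)+U\hat G(\tilde u)$.

By (C1), this answer involves an unexposed label only if a frontier entry is selected and is the first unexposed position of its row. That position is then declared exposed. Hence each call exposes at most one position, and does so with probability at most $\theta$. By Markov's inequality, more than $qm/2$ positions are exposed with probability at most $1/8$.

The simulation reads no unexposed labels. Conditionally on its history, these labels are therefore still independent and uniform. For its next query or its output $x$, Bessel's inequality bounds the conditional probability of $\bar u\ne\tilde u$ by
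$$\frac1{d\tau^2}\sum_{k,i,j}\langle\Pi x,e_{k,i,j}\rangle^2\le\frac{R^2}{d\tau^2}.$$
So the probability that $\bar u\ne\tilde u$ at any of these $N+1$ points is at most $1/16$. The probability that a correction is ever added is also at most $1/16$.

Thus, with probability at least $3/4$, the two runs coincide and the output satisfies $\sum_kn_k(\bar u)\le qm/2$. By (1.2),
$$\|G(U^*\Pi\hat x)\|\ge\eta-\zeta\ge\tfrac45\eta,$$
and (2.12) applies. The probability is an average over $U$, so the same bound holds for some fixed $U$. This proves the claim.

*Step 4. Choice of parameters.* Put $t=2\varepsilon/\eta$. Replace $A$ by $x\mapsto tA(Lx/(2t))$, and rescale the oracle and the method accordingly. The new mapping has the regularity stated in the theorem. The residual threshold becomes $\varepsilon$, and the variance is multiplied by $t^2$. There is a zero of norm at most $D$ provided that
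$$8\|p\|/\eta\le\kappa.\tag{2.13}$$

First take $q=\theta=1$ and $\gamma=\sigma^2/t^2$. For large $\kappa$, condition (2.13) allows $m\asymp\kappa$ in case (a) and $m\asymp\sqrt\kappa$ in case (b). The conclusion of the theorem then holds whenever
$$N\le m/16.\tag{2.14}$$

Next take $m=q^2$, so that $\eta^2=1/(8q)$. Now (2.13) allows
$$q\asymp\ln\kappa\ \text{ in case (a)},\qquad q\asymp\frac{\ln\kappa}{\ln\ln\kappa}\ \text{ in case (b)}.$$
Put $\gamma=1$ and $\theta=64q\varepsilon^2/\sigma^2$. If $\theta\le1$, the scaled variance is at most $2t^2/\theta=\sigma^2$, and the conclusion holds whenever
$$N\le\frac{q^3}{16\theta}=\frac{q^2\sigma^2}{1024\,\varepsilon^2}.\tag{2.15}$$
If $\theta>1$, then $q^2\sigma^2/\varepsilon^2<64q^3=O(\sqrt\kappa)$, so the first choice of parameters already covers the stated range. For small enough $c$, each of (a) and (b) therefore implies the corresponding bound (2.14), or (2.15) with $\theta\le1$. □

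For convex gradients, the comparison with the final resolvent used in Theorem 2.1 also sharpens the analysis of the recursive regularization of [1, 7].

**Theorem 2.3.** *Let $f:H\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a minimizer $p$ such that $\|x_1-p\|\le D$. Let $\sigma>0$ and $\kappa\ge2$. With $O(\sqrt\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa)$ calls to an oracle of variance $\sigma^2$ for $\nabla f$, one can compute $\hat x$ such that $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.*

*Proof.* Assume $L=1$. Put $K=\lceil\log_2\kappa\rceil$, $a_0=y_{-1}=x_1$ and
$$\mu_k=2^{k-K},\qquad\delta_k^2=\varepsilon^2\Big(2^{-k}+\frac1K\Big),\qquad R_k=\frac{\sqrt8\,\delta_k}{\mu_k},\qquad f_k=f+\frac{\mu_k}2\|\cdot-a_k\|^2 .$$
For $k=0,\dots,K-1$, obtain $y_k$ by applying Lemma 1.2 to $f_k$ from $y_{k-1}$, with
$$n=\Big\lceil\frac8{\sqrt{\mu_k}}+\frac{128\sigma^2}{\delta_k^2}\Big\rceil,\qquad\lambda=\min\Big\{\frac14,\frac{R_k}{\sigma n^{3/2}}\Big\}.$$
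Then set $a_{k+1}=(a_k+y_k)/2$. Return $\hat x=a_K$. The total number of calls has the stated order.

Let $y_k^*$ minimize $f_k$, and put $\Delta_k=f_k(y_k)-f_k(y_k^*)$. We show by induction that
$$\mathbb E\|y_{k-1}-y_k^*\|^2\le R_k^2,\qquad\mathbb E\Delta_k\le\delta_k^2/\mu_k .$$
The first bound holds for $k=0$, since $\|x_1-y_0^*\|\le D\le R_0$. It implies the second, because Lemma 1.2, applied conditionally on the earlier stages, gives
$$\mathbb E\Delta_k\le4R_k^2/n^2+2\sigma R_k/\sqrt n\le\delta_k^2/\mu_k .$$
Up to an additive constant, $f_{k+1}=f_k+\frac{\mu_k}2\|\cdot-y_k\|^2$. Hence $f_{k+1}(y_k)-\min f_{k+1}\le\Delta_k$. Strong convexity now gives
$$\mathbb E\|y_k-y_{k+1}^*\|^2\le2\,\mathbb E\Delta_k/\mu_{k+1}\le R_{k+1}^2,$$
which completes the induction.

Put $u=y_K^*$, $v=\nabla f(u)$ and $W_k=-\nabla f_k(u)$. Then $W_{k+1}=W_k+\mu_k(y_k-u)$, and convexity gives $\langle W_k,y_k-u\rangle\ge-\Delta_k$. Therefore
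$$\|W_{k+1}\|^2\ge\|W_k\|^2-2\mu_k\Delta_k .$$
Since $W_K=0$, we obtain $\mathbb E\|W_0\|^2\le2\sum_{k<K}\delta_k^2\le6\varepsilon^2$.

From $v=\mu_0(x_1-u)-W_0$ and $\langle v,u-p\rangle\ge0$, it follows that $\|v\|\le\mu_0D+\|W_0\|\le\varepsilon+\|W_0\|$. Finally, $a_K-u=v$, so $\|\nabla f(a_K)\|\le2\|v\|$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le56\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof. □

In the following corollaries, $H$ is infinite-dimensional, $\sigma>0$, and $\kappa$ exceeds an absolute constant. The *complexity* of a class is the least $N$ for which some method reaches the stated accuracy with probability at least $1/2$. It must do so for every problem in the class with a solution within distance $D$ of $x_1$, and for every oracle of variance $\sigma^2$.

**Corollary 2.4.** *For problem (1.1) with $A$ monotone and $L$-Lipschitz, the complexity of reaching $\operatorname{res}(\hat x)\le\varepsilon$ is of order*
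$$\kappa+\frac{\sigma^2}{\varepsilon^2}\ln^2\kappa .$$
*The order is the same for the subclass with $C=H$, $B=0$ and $A$ being $1/L$-inverse-strongly monotone. For $L$-Lipschitz convex gradients on $H$, with $B=0$, the complexity $N$ satisfies*
$$c\Big(\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\Big(\frac{\ln\kappa}{\ln\ln\kappa}\Big)^2\Big)\le N\le c_1\Big(\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\ln^2\kappa\Big).$$

*Proof.* The lower bounds are Theorem 2.2. For the upper bounds, apply Theorems 2.1 and 2.3 with accuracy $\varepsilon/2$ and use Markov's inequality. □

Taking $A=I-T$ and $L=2/(1-\beta)$ gives the result for fixed points.

**Corollary 2.5.** *Let $0\le\beta<1$ and $\kappa=2D/((1-\beta)\varepsilon)$. For $\beta$-strict pseudocontractions $T:H\to H$, given by an oracle of variance $\sigma^2$, the complexity of reaching $\|\hat x-T\hat x\|\le\varepsilon$ is of order $\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa$. In particular, for nonexpansive mappings it is of order*
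$$\frac D\varepsilon+\frac{\sigma^2}{\varepsilon^2}\ln^2\frac D\varepsilon .$$

We close with equilibrium problems. Let $F:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of [3]. That is, $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, $F$ is upper hemicontinuous in its first variable, and $F$ is convex and lower semicontinuous in its second.

**Corollary 2.6.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and suppose that the resolvents of $F$ are available exactly. Consider the problem of finding $x\in C$ with $F(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Over all such $C$, $F$ and $A$, the complexity of finding $\hat x\in C$ with*
$$F(\hat x,y)+\langle A\hat x,y-\hat x\rangle\ge-\varepsilon\|y-\hat x\|,\quad\forall y\in C,$$
*is of order $\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa$.*

*Proof.* Put $Bx=\{w:F(x,y)\ge\langle w,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. By [15], $B$ is maximal monotone and its resolvents are those of $F$. The condition $\operatorname{res}(\hat x)\le\varepsilon$ implies the displayed inequality, which gives the upper bound. The lower bound is the case $C=H$, $F=0$ of Corollary 2.4. □
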